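\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\bbR}{{\mathbb R}}

\begin{document}

\title{A Short Computation of the Nonnegative Eigenvalues of Two Roads with One Junction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Farhi, Goursat and Quadrat modeled two circular roads sharing a junction, with priority to one road and equal turning proportions, by a minplus dynamics which is additively homogeneous but not monotone. Their main theorem is a table giving nonnegative eigenvalues of this dynamics in terms of the vehicle density. We give a short elementary proof of it. We take as unknown the content of each place minus the eigenvalue. The equations then say that a queue, wherever it starts, extends up to the junction, and the four traffic phases follow from this rule. The same argument finds all the nonnegative eigenvalues having a finite eigenvector. It shows that the table is complete apart from two families: the eigenvalue zero produced by a jam of the priority road when this road is the shorter one, and an interval of eigenvalues, at a single density, when the priority road is longer by exactly two sections.
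\end{abstract}

\section{Introduction}

The aim of this paper is to simplify the proof of the main result of Farhi, Goursat and Quadrat~\cite[Theorem~9]{FGQ}, which solves the eigenvalue problem of two circular roads with one junction.\footnote{The journal version is~\cite{LAA}. Our numbering and comparisons refer to the arXiv text~\cite{FGQ}.} The proof rests on three points:
\begin{itemize}
\item A flow $\lambda$ requires a quantity $\lambda$ of vehicles in each place. We use what remains, called the \emph{excess}, as the unknown.
\item If a place has a positive excess, then every section between it and the next entrance to the junction has the largest possible excess.
\item If $\lambda>0$, then the priority road has no excess.
\end{itemize}
It then remains only to count the vehicles.

This system and its relatives have been approached in several ways.
\begin{itemize}
\item The proofs of the theorem known to us are those of~\cite{FGQ} and of Farhi's note~\cite{Far}. They work with cumulated flows. All but four unknowns are eliminated by solving a minplus linear system. For each of the four phases, the terms achieving the minima are then chosen (in~\cite{FGQ}, with the help of simulations), the resulting linear system is solved, and four inequalities are checked. This shows that the listed numbers are eigenvalues. In the converse direction, Farhi~\cite[Theorem~3]{Far} obtains the uniqueness of the positive eigenvalue, when the priority road is not the longer one, by a further reduction to a stochastic control problem.

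\item In~\cite{Phases}, the same three authors describe, from simulations and traffic arguments, how the vehicles are shared between the roads in each phase. They refer to~\cite{Far} for the proof of the eigenvalue formulas.

\item In traffic theory, Daganzo's cell transmission model~\cite{Dag} writes each flow as the minimum of what one cell can send and what the next can receive. Jin, Gan and Gayah~\cite{JGG} compute the stationary states of two continuous rings under a different junction rule (fair merging). Multivalued flow--density relations appear there and in~\cite{DGG}.

\item Allamigeon, Capetillo and Gaubert~\cite{ACG} prove the existence of stationary regimes for a class of dynamics with priorities by degree theory. They apply this to a simplified crossing in which positions on the roads are not tracked. In~\cite{ACG2} they compute congestion phases by running through the possible choices of minimizing terms.
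\end{itemize}

Several of our ingredients come from these works. The bound $\lambda\leq 1/4$ is in~\cite{FGQ,Far}. The remark that, for $\lambda>0$, the junction never holds back the priority road is the first step of~\cite[Lemma~2]{Far}. Cell contents are the variables of~\cite{Dag}, and an integer version of them is used in~\cite[Eq.~(15)]{Phases} to display simulations. Our contribution is to solve the eigenvalue problem directly in these variables. This removes the elimination, the four linear systems with their sixteen inequalities, and the appeal to stochastic control. No external result is needed beyond the rank--nullity theorem.

We keep the names given in~\cite{FGQ} to the four phases. In terms of the excess they are:
\begin{itemize}
\item \emph{Free phase}: there is no excess.
\item \emph{Saturation phase}: the excess forms a queue on the non-priority road.
\item \emph{Recession phase}: this queue covers the whole road and reaches back into the junction.
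\item \emph{Freeze phase}: the junction and at least one road are full.
\end{itemize}
The full road of the last phase may be the priority road. This is one of two reasons why the table of~\cite{FGQ}, all of whose entries are eigenvalues, is not quite a complete list. The other is that the recession branch may be vertical.

The sequel has two parts. The first recalls the model and changes the variables. The second solves the new system and expresses the answer in terms of the density. The Appendix gives the eigenvectors.

\section{Junction Dynamics}

\subsection{Review of the eigenvalue problem}

All formulas are written in the standard algebra. Let $n,m\geq 2$ and $N=n+m$. There are $N$ places. The priority road consists of the \emph{sections} $1,\dots,n-1$, and the non-priority road of the sections $n+1,\dots,N-1$. The junction consists of the places $n$ and $N$, which hold the vehicles about to enter the sections $1$ and $n+1$ respectively. The initial contents satisfy $0\leq a_i\leq 1$ and $a_n+a_N\leq 1$. We set
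$$\bar a=1-a_n-a_N,\qquad M=\sum_{i=1}^N a_i,\qquad d=\frac{M}{N-1}\;.$$
Thus $M\in[0,N-1]$ is the quantity of vehicles and $d\in[0,1]$ is the density.

A real number $\lambda$ is an \emph{eigenvalue} of the junction dynamics of~\cite{FGQ} if some $q\in\bbR^N$ satisfies\footnote{Eigenvectors have finite entries throughout. This is the definition in~\cite{Phases}, and it is implicit in~\cite{FGQ}, where the $q_i$ are cancelled in the proof.}
\begin{equation}\label{EV}
\begin{cases}
\lambda+q_i=\min\{a_{i-1}+q_{i-1},\;1-a_i+q_{i+1}\},\quad i\neq 1,n,n+1,N,\\
\lambda+q_1=\min\{a_n+(q_n+q_N)/2,\;1-a_1+q_2\},\\
\lambda+q_{n+1}=\min\{a_N+(q_n+q_N)/2,\;1-a_{n+1}+q_{n+2}\},\\
\lambda+q_n=\min\{a_{n-1}+q_{n-1},\;\bar a+q_1+q_{n+1}-q_N\},\\
\lambda+q_N=\min\{a_{N-1}+q_{N-1},\;\bar a+q_1+q_{n+1}-q_n-\lambda\}.
\end{cases}
\end{equation}
A solution describes a regime in which the cumulated flows at time $k$ are $q_i+k\lambda$. The term $-\lambda$ in the last equation expresses the priority rule.

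\subsection{Excess variables}

We arrange the places in two ordered lists, the \emph{priority loop} $(n,1,\dots,n-1)$ and the \emph{non-priority loop} $(N,n+1,\dots,N-1)$. For a section $i$, we denote by $i^-$ the place just before it in its loop. The \emph{excess} is the vector $u$ defined by
\begin{equation}\label{excess}
\begin{cases}
u_i=a_i+q_i-q_{i+1}-\lambda,\quad i\neq n,N,\\
u_n=a_n+(q_n+q_N)/2-q_1-\lambda,\\
u_N=a_N+(q_n+q_N)/2-q_{n+1}-\lambda.
\end{cases}
\end{equation}

\begin{lemma}\label{change}
A real number $\lambda$ is an eigenvalue if and only if the system
\begin{align}
\min\{u_{i^-},\;1-2\lambda-u_i\}&=0,\qquad i\neq n,N,\label{road}\\
\min\{u_{n-1},\;1-3\lambda-u_n-u_N\}&=0,\label{prio}\\
\min\{u_{N-1},\;1-4\lambda-u_n-u_N\}&=0\label{nonprio}
\end{align}
has a solution $u\in\bbR^N$ such that
\begin{equation}\label{mass}
M=N\lambda+\sum_{i=1}^N u_i\;.
\end{equation}
\end{lemma}

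\begin{IEEEproof}
In each equation of~(\ref{EV}), subtract the left side from both sides and use~(\ref{excess}). The first three lines become~(\ref{road}). The last two become~(\ref{prio}) and~(\ref{nonprio}), because
$$\bar a+q_1+q_{n+1}-q_n-q_N=1-2\lambda-u_n-u_N\;.$$
It remains to see that the image of the affine map $q\mapsto u$ is the hyperplane~(\ref{mass}). It lies in this hyperplane, since the $q_i$ cancel when the equations~(\ref{excess}) are added. A vector in the kernel of the linear part satisfies $q_1=\dots=q_n$, $q_{n+1}=\dots=q_N$ and $q_1=(q_n+q_N)/2$, so it is constant. Hence the image has dimension $N-1$ and is the whole hyperplane.
\end{IEEEproof}

\section{Eigenvalues of the Junction Dynamics}

\subsection{The four phases}

\begin{theorem}\label{main}
Let $n,m\geq 2$. A number $\lambda\geq 0$ is an eigenvalue of~(\ref{EV}) if and only if one of the following conditions holds:
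$$\begin{array}{lll}
\text{free:} & 0\leq\lambda\leq 1/4, & M=N\lambda;\\
\text{saturation:}\quad & \lambda=1/4, & N/4\leq M\leq N/4+(m-1)/2;\\
\text{recession:} & 0<\lambda<1/4,\quad & M=m-(m-n+2)\lambda;\\
\text{freeze:} & \lambda=0, & \min(n,m)\leq M\leq N-1.
\end{array}$$
\end{theorem}

\begin{IEEEproof}
\emph{Necessity.} Let $u$ be given by Lemma~\ref{change}. Every entry of $u$ is the first argument of one of the minima, so $u\geq 0$. Then~(\ref{nonprio}) gives $\lambda\leq 1/4$. By~(\ref{road}), each section has $u_i\leq 1-2\lambda$, and $u_{i^-}>0$ forces $u_i=1-2\lambda>0$. By induction we obtain the \emph{queue rule}:
\begin{center}
\emph{in each loop, all the entries which come after a positive entry are equal to $1-2\lambda$.}
\end{center}
In particular, $u$ vanishes on a loop as soon as it vanishes at its last place.

If $u=0$, then~(\ref{mass}) is the free condition. Suppose that $u\neq 0$.
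\begin{itemize}
\item Let $\lambda>0$. The second argument in~(\ref{prio}) exceeds that in~(\ref{nonprio}) by $\lambda$, so it is positive. Hence $u_{n-1}=0$, and $u$ vanishes on the priority loop. As $u\neq 0$, we have $u_{N-1}>0$, and~(\ref{nonprio}) gives $u_N=1-4\lambda$.

If $\lambda=1/4$, all the excess lies in the $m-1$ non-priority sections, each holding at most $1/2$. This gives the saturation condition. If $\lambda<1/4$, then $u_N>0$, and the queue rule gives the recession condition:
\begin{equation}\label{count}
M=N\lambda+(1-4\lambda)+(m-1)(1-2\lambda)=m-(m-n+2)\lambda\;.
\end{equation}

\item Let $\lambda=0$. One of $u_{n-1}$, $u_{N-1}$ is positive, so $u_n+u_N=1$ by~(\ref{prio}) or~(\ref{nonprio}). Thus one of the loops starts with a positive entry, and all its sections have excess $1$. Therefore $M\geq 1+\min(n-1,m-1)$, which is the freeze condition.
\end{itemize}

\emph{Sufficiency.} Put $c=1-2\lambda$. A \emph{queue} on a road of $k$ sections is a vector $(0,\dots,0,t,c,\dots,c)\in\bbR^k$ with $0\leq t\leq c$, where either constant block may be empty. Its sum can be any number in $[0,kc]$. Define $u$ by Table~\ref{sol}.

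\begin{table}[htb]
$$\begin{array}{|l|c||c|c||c|c|}
\hline
 & \lambda & u_n & u_1,\dots,u_{n-1} & u_N & u_{n+1},\dots,u_{N-1}\\
\hline\hline
\text{free} & [0,1/4] & 0 & 0,\dots,0 & 0 & 0,\dots,0\\
\hline
\text{saturation} & 1/4 & 0 & 0,\dots,0 & 0 & \text{a queue}\\
\hline
\text{recession} & (0,1/4) & 0 & 0,\dots,0 & 1-4\lambda & c,\dots,c\\
\hline
\text{freeze} & 0 & 0 & \text{a queue} & 1 & 1,\dots,1\\
\hline
\end{array}$$
\caption{An excess vector for each phase.}
\label{sol}
\end{table}

In each row, $u$ is nonnegative, is at most $c$ on the sections, and obeys the queue rule. This gives~(\ref{road}). In the first row, (\ref{prio}) and~(\ref{nonprio}) hold because $\lambda\leq 1/4$. In the other rows $u_n+u_N=1-4\lambda$, so~(\ref{nonprio}) holds, and~(\ref{prio}) reads $\min\{u_{n-1},\lambda\}=0$, which also holds.

Finally, $N\lambda+\sum_i u_i$ equals $N\lambda$ in the first row and the value~(\ref{count}) in the third. As the queue varies, it covers $[N/4,\,N/4+(m-1)/2]$ in the second row and $[m,N-1]$ in the fourth. For $\lambda=0$ the two loops play the same role in (\ref{road})--(\ref{nonprio}), so exchanging them in the fourth row also covers $[n,N-1]$. Lemma~\ref{change} concludes the proof.
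\end{IEEEproof}

\subsection{Dependence on the density}

We now rewrite Theorem~\ref{main} in the notation of~\cite{FGQ}:
$$\rho=\frac1N,\quad r=\frac mN,\quad
\alpha=\frac{1}{4(1-\rho)},\quad
\beta=\frac{r+1/2-\rho}{2(1-\rho)},\quad
\gamma=\frac{r}{1-\rho}\;.$$
The table below is that of~\cite[Theorem~9]{FGQ}.

\begin{theorem}\label{density}
Let $n,m\geq 2$. Each column of the table
$$\begin{array}{|c|c|c|c|c|}
\hline
d & 0\leq d\leq\alpha & \alpha\leq d\leq\beta
& \min(\beta,\gamma)<d<\max(\beta,\gamma) & \gamma\leq d\leq 1\\
\hline
\lambda & (1-\rho)d & 1/4 & (r-(1-\rho)d)/(2r-1+2\rho) & 0\\
\hline
\end{array}$$
whose condition on $d$ holds gives a nonnegative eigenvalue of~(\ref{EV}). The other nonnegative eigenvalues are exactly:
\begin{enumerate}
\item $\lambda=0$, when $n<m$ and $n/(N-1)\leq d<\gamma$;
\item every $\lambda\in(0,1/4)$, when $n=m+2$ and $d=\beta=\gamma$.
\end{enumerate}
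If $m\geq n-1$, and in particular if $r>1/2$, a positive eigenvalue exists exactly for $0<d<\gamma$. It is then unique and equal to
\begin{equation}\label{unique}
\min\left\{(1-\rho)d,\;\frac14,\;\frac{r-(1-\rho)d}{2r-1+2\rho}\right\}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Since $M=N(1-\rho)d$, the densities $\alpha$, $\beta$, $\gamma$ correspond to $M=N/4$, $N/4+(m-1)/2$, $m$. The free and saturation conditions are therefore the first two columns. The freeze condition is the last column together with case~1).

In the recession condition, $d$ is an affine function of $\lambda$ which takes the value $\gamma$ at $0$ and $\beta$ at $1/4$. If $n\neq m+2$, its inverse $\lambda=(m-M)/(m-n+2)$ gives the third column. If $n=m+2$, the function is constant, the third column is empty, and we get case~2).

If $m\geq n-1$, then $\alpha<\beta<\gamma$. The first three columns then overlap only at $d=\alpha$, where the two values agree. They give~(\ref{unique}), because its first term is at most $1/4$ exactly for $d\leq\alpha$, and its third term is at most $1/4$ exactly for $d\geq\beta$.
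\end{IEEEproof}

For $m\geq n-1$, the positive part of~(\ref{unique}) is thus an eigenvalue at every density. When $N\to\infty$ with $r>1/2$ fixed, we have $\rho\to 0$, and this eigenvalue converges uniformly in $d\in[0,1]$ to the approximation stated in~\cite{FGQ}:
$$\max\left\{\min\left\{d,\;\frac14,\;\frac{r-d}{2r-1}\right\},\;0\right\}.$$

\begin{example}
Case~1) can be checked directly. Take $n=2$, $m=3$ and $a=(1,1,0,0,0)$. Then $d=1/2$, $\alpha=5/16$, $\beta=9/16$ and $\gamma=3/4$, so the table lists only $\lambda=1/4$. However, $\lambda=0$ and $q=0$ solve~(\ref{EV}). The vehicle in the junction waits to enter the priority road, whose only section holds a vehicle waiting to enter the junction.
\end{example}

\section{Conclusion}

Once written in terms of the excess, the eigenvalue problem of two roads with one junction reduces to a queue rule and a count of the vehicles. This proves the formulas of~\cite{FGQ}, shows that no nonnegative eigenvalue is missing from them outside the two cases of Theorem~\ref{density}, and gives the uniqueness of the positive eigenvalue for $m\geq n-1$. The argument concerns stationary regimes only. It does not determine the growth rate of an arbitrary trajectory, which the simulations of~\cite{FGQ} find to be different from the eigenvalue in general.

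\section{Appendix}

The proof does not need formulas for the eigenvectors, but they are easy to recover. Let $u$ satisfy (\ref{road})--(\ref{mass}). By the proof of Lemma~\ref{change}, it comes from a unique eigenvector with $q_1=0$, and~(\ref{excess}) gives
$$q_{n+1}=a_N-a_n+u_n-u_N,\qquad q_{i+1}=q_i+a_i-\lambda-u_i\quad(i\neq n,N).$$
In the rows of Table~\ref{sol} we have $u_n=0$. With $b_n=a_1+\dots+a_{n-1}$, we obtain
$$q_n=b_n-(n-1)\lambda-\sum_{i=1}^{n-1}u_i,\qquad q_N=2\lambda-2a_n-q_n,\qquad q_{n+1}=a_N-a_n-u_N,$$
where the sum is $0$ in the first three rows and $M-m$ in the fourth. These are the eigenvectors tabulated in~\cite{FGQ}.

\end{document}
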